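# A ROBUST APPROXIMATION GUARANTEE FOR ERROR-DRIVEN RANKING AND ITS IMPLICATIONS FOR RESTRICTIVENESS IN THE ACQUISITION OF PHONOTACTICS

Claude

*Autonomous unpublished manuscript*

**Abstract** — An *error-driven ranking algorithm* (EDRA) learns an Optimality-Theoretic ranking from one datum at a time and stores only its current ranking values. Magri (2014a) asks whether such a learner stays *restrictive*, in the sense of Prince and Tesar's R-measure, whatever the order and frequencies of the data. He analyzes three training sets with four constraints each. This paper proves an approximate guarantee for *every* consistent training set in which no faithfulness constraint prefers a loser. The learner is a calibrated EDRA whose promotions of a faithfulness constraint taper off as that constraint rises, and whose markedness constraints start at a large, polynomial value. It makes polynomially many errors, and at every moment of every run its R-measure is at most $125\rho$ times that of the target ranking. The parameter $\rho$ is at most $w^d$ when each datum has at most $w$ winner-preferring constraints and chains of ranking arguments have length at most $d$. The dependence on $\rho$ is optimal up to a constant factor among all polynomial-time algorithms, batch algorithms included, unless P = NP. By contrast, with $n$ constraints the standard EDRAs can miss the target by a factor of order $n/\log n$ when $\rho\le 2$, and Biased Constraint Demotion by a factor of order $\sqrt n$ when $\rho=1$. The guarantee concerns the R-measure rather than inclusion between languages, and its constant makes it mainly a result about large constraint sets.

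## 1. Introduction

This Section describes the problem, the main result and its relation to earlier work. Precise definitions follow in Section 2.

**1.1. Restrictiveness of error-driven learning.** A child who acquires phonotactics hears licit forms and is never told which forms are illicit. In Optimality Theory (OT; Prince and Smolensky 2004), such data give no direct evidence against ranking all the faithfulness constraints on top. Consistency with the data is therefore not enough. The learner must also be *restrictive*, keeping faithfulness as low as the data allow. Prince and Tesar (2004; henceforth PT) quantify this requirement with the *R-measure*. In the form used by Magri (2014a), the R-measure $\mu$ of a ranking is the number of pairs in which a faithfulness constraint outranks a markedness constraint. (PT count the complementary pairs, and maximize.)

PT and Hayes (2004) pursue restrictiveness with batch algorithms, which inspect all the data at once. An error-driven ranking algorithm (EDRA; Tesar and Smolensky 1998, Boersma 1997) has far less to work with. It sees one datum, adjusts its ranking vector $\boldsymbol\theta$ if it has erred, and forgets the datum. Magri (2014a) calls a property of an EDRA *robust* if it holds however the data are sampled and ordered. He asks whether condition (1) is robust, where $\gg$ is the target ranking.

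(1) $\quad\mu(\boldsymbol\theta)\le\mu(\gg)$ at every time.

He proves that suitable promotion/demotion rules satisfy (1) on two of PT's case studies, and on a third under conditions on the training sequence. But minimizing the R-measure is NP-hard (Magri 2013a), so no efficient learner can be expected to satisfy (1) in general. Magri (2012b) accordingly proposes to look for approximations. That leaves the question of whether an error-driven learner can offer any guarantee on arbitrary data, and how it then compares with batch learners.

**1.2. A guarantee for arbitrary training sets.** I modify the calibrated EDRA of Magri (2012a) so that a faithfulness constraint rises quickly while it is low and slowly once it is high. I call the result the *tapered* EDRA. Suppose that the data are consistent and that no faithfulness constraint ever prefers a loser, as is standard in models of phonotactic learning. With parameters that depend only on the number $n$ of constraints, the tapered EDRA makes polynomially many errors and satisfies (2). This is the main result, Theorem 3.

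(2) $\quad\mu(\boldsymbol\theta)\le125\,\rho\,\mu(\gg)$ at every time, on every training sequence.

The number $\rho$ measures the *ambiguity* of the data. A datum with $w$ winner-preferring constraints can be explained in $w$ ways. If the right explanation is a markedness constraint, that constraint may need explaining in turn, and the ambiguities multiply along the chain. The largest such product is $\rho$. It equals 2 in each of PT's three case studies, and the learner does not need to know it.

For each integer $k\ge3$ and each $\varepsilon>0$, achieving a factor $k-1-\varepsilon$ on data with $\rho\le k$ is NP-hard, even with all the data in hand (Theorem 4). Thus, unless P = NP, *storing the data and processing them in polynomial time improves the worst-case guarantee, as a function of $\rho$, by at most a constant factor*. Neither the standard EDRAs nor PT's batch algorithm satisfies any bound of the form (2), with any function of $\rho$ in place of $125\rho$ (Claims 1 and 2).

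**1.3. Relation to earlier work.** Earlier guarantees of restrictiveness for EDRAs concern particular training sets (Magri 2014a) or special classes of targets, such as those for which the relative ranking of the faithfulness constraints is irrelevant (Magri 2013b). Magri (2014b) tunes the promotion amount so as to keep the faithfulness constraints from rising too high. Magri (2012b) recasts the minimization of the R-measure as an integer program, with a view to batch approximation. Giving faithfulness constraints their own learning rate has a precedent in Harmonic Grammar (Jesney and Tessier 2011), and Boersma and Hayes (2001) let the learning rate decrease over time. I know of no earlier guarantee like (2) for an EDRA.

Minimizing the R-measure is also a scheduling problem. Faithfulness constraints are jobs of length 1 and weight 0, markedness constraints are jobs of length 0 and weight 1, and the data are AND/OR precedence conditions. Such problems are hard to approximate in general (Erlebach, Kääb and Möhring 2004). Happach and Schulz (2020) obtain a factor $2\Delta$ for a two-layer case in which each job has one set of at most $\Delta$ alternative predecessors. Their constant is much better than mine, but their algorithm solves a linear program built from the whole instance. The bound (2) allows any depth and is achieved online, with one number per constraint.

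Three ideas in the proofs are borrowed. Induction down the target ranking comes from Tesar and Smolensky (1998). Charging each update to a member of an optimal solution is the idea behind the covering algorithm of Bar-Yehuda and Even (1981). The final summation uses the classical method for homogeneous kernels (Hardy, Littlewood and Pólya 1934, chapter IX).

## 2. Error-driven ranking algorithms (EDRAs)

Subsection 2.1 fixes the learning model. Subsection 2.2 introduces the tapered rule, and Subsection 2.3 defines ambiguity.

**2.1. The learning model.**

2.1.1. *Training sets.* There are $f\ge1$ faithfulness constraints and $m\ge1$ markedness constraints, and $n=f+m$. A datum is an *elementary ranking condition* (ERC; Prince 2002). An ERC $\mathbf a$ consists of two disjoint sets of constraints, its *winner-preferrers* and its *loser-preferrers*. I write $w(\mathbf a)$ for the number of its winner-preferrers. ERCs without loser-preferrers never cause errors and are left out. The notation $S\succ M$ stands for the ERC whose set of winner-preferrers is $S$ and whose only loser-preferrer is $M$.

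A *ranking* $\gg$ is a linear order on the constraints. It is *consistent* with an ERC if it places some winner-preferrer above all the loser-preferrers. I call a set $\mathbf A$ of ERCs *phonotactic* if some ranking is consistent with all of them and none has a faithfulness constraint as a loser-preferrer. The latter condition holds when the learner takes each observed form as its own underlying form (Magri 2014a, 4.1.3–4.1.5). Any ranking consistent with $\mathbf A$ may serve as the *target*.

2.1.2. *Runs.* The learner maintains a *ranking vector* $\boldsymbol\theta$, with a real value $\theta_C$ for each constraint $C$. Markedness constraints start at a value $\Theta>0$ and faithfulness constraints at 0. A loser-preferrer of an ERC is *undominated* if its value is at least that of every winner-preferrer. The learner *errs* on an ERC that has an undominated loser-preferrer, and only then does it update $\boldsymbol\theta$. A *run* is produced by any sequence of ERCs from $\mathbf A$. A vector that errs on no ERC of $\mathbf A$ is *final*.

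2.1.3. *The R-measure.* In (3), $F$ ranges over faithfulness constraints and $M$ over markedness constraints, as they do throughout the paper. Ties count against the learner, so a bound on $\mu(\boldsymbol\theta)$ applies to every ranking that refines $\boldsymbol\theta$.

(3) $\quad\mu(\gg)=\big|\{(F,M):F\gg M\}\big|,\qquad\mu(\boldsymbol\theta)=\big|\{(F,M):\theta_F\ge\theta_M\}\big|.$

2.1.4. *Examples.* PT's three case studies are listed in (4), each with a target of minimal R-measure.

(4)
- a. $\{M_1\}\succ M_2$ and $\{F_1,M_2\}\succ M_1$, with target $F_1\gg M_1\gg M_2\gg F_2$.
- b. $\{F_1\}\succ M_1$ and $\{F_2,M_1\}\succ M_2$, with target $F_1\gg M_1\gg M_2\gg F_2$.
- c. $\{F_1,F_3\}\succ M$, $\{F_2\}\succ M$ and $\{F_1\}\succ M$, with target $F_1\gg F_2\gg M\gg F_3$.

**2.2. Re-ranking rules.**

2.2.1. *Linear rules.* The rules studied in Magri (2014a) respond to an error on an ERC with $w$ winner-preferrers as in (5). I call them *linear*.

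(5)
- a. Subtract 1 from the value of each undominated loser-preferrer.
- b. Add $p_w\ge0$ to the value of each winner-preferrer.

Gradual Error-Driven Constraint Demotion (EDCD) has $p_w=0$. The non-stochastic Gradual Learning Algorithm (GLA) has $p_w=1$. The calibrated EDRA has $p_w=c/w$ for a constant $0<c<1$.

2.2.2. *The tapered rule.* Express the ranking values through a *debt* $u_M$ for each markedness constraint and a *credit* $v_F\ge1$ for each faithfulness constraint, as in (6).

(6) $\quad\theta_M=\Theta-u_M,\qquad\theta_F=\Theta-\dfrac{\Theta}{v_F^2}.$

Initially all debts are 0 and all credits are 1. Debts may become negative. Fix $0<c<1$. On an error with $w$ winner-preferrers and $\ell$ undominated loser-preferrers, the *tapered EDRA* sets $p=c/w$ and performs (7).

(7)
- a. Add $1/\ell$ to the debt of each undominated loser-preferrer.
- b. Subtract $p$ from the debt of each winner-preferring markedness constraint.
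- c. Add $p$ to the credit of each winner-preferring faithfulness constraint.

The debts and credits can be read off $\boldsymbol\theta$, so the learner stores nothing else. When $\ell=1$, the markedness constraints move exactly as in the calibrated EDRA. The novelty lies in (7c), which for small $p$ raises $\theta_F$ by about $2p\Theta(1-\theta_F/\Theta)^{3/2}$. The two kinds of constraints are compared by (8).

(8) $\quad\theta_F\ge\theta_M\iff u_M\,v_F^2\ge\Theta.$

2.2.3. *Convergence.* The convergence argument of Magri (2012a) carries over; see Appendix A.

**LEMMA 1.** *In any run on a phonotactic set, the tapered EDRA makes at most $m(\Theta+m)/(1-c)$ errors.* ■

**2.3. The ambiguity of the data.** Let $\gg$ be consistent with a phonotactic set $\mathbf A$. Choose for each ERC $\mathbf a$ a *support* $s(\mathbf a)$, that is, a winner-preferrer that $\gg$ places above all the loser-preferrers of $\mathbf a$.

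(9) A *cascade* is a sequence of ERCs $\mathbf a_1,\dots,\mathbf a_d$ in $\mathbf A$ such that
- a. $s(\mathbf a_i)$ is a loser-preferrer of $\mathbf a_{i+1}$ for each $i<d$;
- b. $s(\mathbf a_d)$ is a faithfulness constraint.

A cascade climbs the target ranking through distinct markedness constraints, so $d\le m$. Take the largest product $w(\mathbf a_1)\cdots w(\mathbf a_d)$ over all cascades, or 1 if there is none. The *ambiguity* $\rho=\rho(\mathbf A,\gg)$ is the minimum of this integer over all choices of supports.

To illustrate, the second ERC of (4b) is supported by $M_1$, which is the loser-preferrer of the first, which is supported by $F_1$. This cascade gives $\rho=2\cdot1=2$. Likewise $\rho=2$ in (4a) and (4c).

In general $\rho\le w^d$ if ERCs have at most $w$ winner-preferrers and cascades have length at most $d$. If every ERC has a single winner-preferrer, then $\rho=1$ however long the cascades are.

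## 3. Tools for the robust analysis of the tapered EDRA

Theorem 2 of Magri (2014a) bounds the updates triggered by one ERC in terms of those triggered by the others. The two tools below work instead with groups of constraints and hold at every height of the ranking scale. I write $x^+$ for $\max\{x,0\}$.

**3.1. How far markedness can fall.** Number the markedness constraints $M_1,\dots,M_m$ from the bottom of the target ranking upwards. Let $r_k$ be the number of faithfulness constraints above $M_k$ in the target. Then $r_1\ge\dots\ge r_m$ and $\mu(\gg)=\sum_kr_k$.

**THEOREM 1.** *Let $\gg$ be consistent with a phonotactic set $\mathbf A$, with ambiguity $\rho$. At every time in every run of the tapered EDRA on $\mathbf A$, inequality (10) holds for all $k=1,\dots,m$ and all $U>0$.* ■

(10) $\quad\displaystyle\sum_{i\ge k}\big(u_{M_i}-U-2m\big)^+\le c^{-m}\rho\,r_k\sqrt{\Theta/U}.$

The proof is in Appendix B. The idea is that each demotion of one of $M_k,\dots,M_m$ promotes a support. Along a cascade, a share of at least $c^m/\rho$ of this promotion is passed on to the $r_k$ faithfulness constraints above $M_k$. Once such a constraint has credit above $\sqrt{\Theta/U}$, it outranks every markedness constraint with debt above $U$. It can therefore absorb only a limited amount from them.

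**3.2. How far faithfulness can rise.** The second tool does not mention the target.

**THEOREM 2.** *At every time in every run of the tapered EDRA on a phonotactic set, inequality (11) holds for all $V>0$.* ■

(11) $\quad\displaystyle\sum_F\big(v_F-V-1\big)^+\le\sum_M\min\Big\{u_M,\ \frac{\Theta}{V^2}+1+\frac2{1-c}\Big\}.$

The proof is in Appendix C. The idea is that all credit is paid for with debt, and a constraint pays only constraints that are no higher than itself. High faithfulness constraints can thus be financed only by the high part of the descent of the markedness constraints. Finite steps let a little payment leak upwards, and the calibration $c<1$ compensates for the leak.

## 4. An application to modeling the acquisition of phonotactics

Subsection 4.1 combines the two tools. Subsection 4.2 shows that the result is optimal up to a constant. Subsections 4.3 and 4.4 consider other learners and PT's case studies.

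**4.1. Robust approximate restrictiveness.** Choose the parameters as in (12).

(12) $\quad c=1-\dfrac1{20n},\qquad\Theta\ge(20n)^7.$

**THEOREM 3.** *Run the tapered EDRA with parameters (12) on any sequence of ERCs from a phonotactic set $\mathbf A$. At every time, its ranking vector satisfies (13) for every ranking $\gg$ consistent with $\mathbf A$. If $\Theta=(20n)^7$, the number of errors is $O(n^9)$.* ■

(13) $\quad\mu(\boldsymbol\theta)\le125\,\rho(\mathbf A,\gg)\,\mu(\gg).$

At any moment, one may take for $\mathbf A$ just the ERCs that have caused errors so far. The bound thus also compares the learner with each ranking that explains its past errors.

The proof is in Appendix D. To see why it works, suppose there is one markedness constraint, with debt $u$, and that the target places $r$ faithfulness constraints above it. Ignore additive terms and constant factors. Theorem 1 with $U=u/2$ gives $u^{3/2}\lesssim\rho r\sqrt\Theta$. A faithfulness constraint needs credit $\sqrt{\Theta/u}$ to reach the markedness constraint, and the total credit earned is at most $u$. Hence at most $u^{3/2}/\sqrt\Theta\lesssim\rho r$ of them reach it.

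With many markedness constraints, the difficulty is that credit paid by one of them can lift faithfulness constraints over others. Theorem 2 controls this interference, and the exponent 2 in (6) makes the total interference across all heights summable.

**4.2. The dependence on ambiguity is optimal.** By cycling through $\mathbf A$ until it makes no more errors, the tapered EDRA with $\Theta=(20n)^7$ finds a consistent ranking in polynomial time. (Debts and credits are integer multiples of $1/(20n\cdot n!)$, so exact arithmetic is polynomial too.) It can therefore be compared with arbitrary efficient algorithms.

**THEOREM 4.** *Fix integers $w\ge2$ and $d\ge1$ with $k=w^d\ge3$, and fix $\varepsilon>0$. Consider the phonotactic sets whose ERCs have $w$ winner-preferrers and one loser-preferrer, and whose cascades have length at most $d$ for every consistent ranking and choice of supports, so that $\rho\le k$. Unless P = NP, no polynomial-time algorithm finds, for each such set, a consistent ranking whose R-measure is at most $k-1-\varepsilon$ times the minimum.* ■

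On these sets the tapered EDRA achieves the factor $125k$. So the exponential dependence on the length of cascades cannot be avoided, even with two winner-preferrers per ERC. The proof, in Appendix E, reduces from vertex cover in hypergraphs.

**4.3. Comparison with other learners.** The claims in this Subsection and the next are proved in Appendix F.

4.3.1. *Linear rules.* Under a linear rule, each needed faithfulness constraint can cut the height of a markedness constraint by a constant factor. Logarithmically many of them then drag it below a crowd of useless ones.

**CLAIM 1.** *Fix a linear rule (5), with $p_1,p_2$ independent of $n$. For each $k\ge2$ there is a phonotactic set on $n=k+O(\log k)$ constraints, and a target with $\rho\le2$ and $\mu(\gg)=O(\log k)$, such that for every $\Theta\ge k(1+p_2)$ some run reaches a final vector with $\mu(\boldsymbol\theta)\ge k$.* ■

4.3.2. *Biased Constraint Demotion.* PT's batch algorithm builds a hierarchy from the top down, ranking markedness constraints whenever it can. When it cannot, it ranks a smallest set of faithfulness constraints that frees up some markedness constraint.

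**CLAIM 2.** *For each $k\ge1$ there is a phonotactic set on $n=k^2+2k+2$ constraints, and a target with $\rho=1$ and $\mu(\gg)\le5k^2$, on which Biased Constraint Demotion returns a hierarchy of R-measure at least $k^3$.* ■

4.3.3. *Learners with a unique outcome.* EDCD is robust in a stronger sense: its final vector depends only on the training set (Tesar and Smolensky 1998; Magri 2014a, Corollary 1). One might hope to keep this property along with (13).

Consider any deterministic learner, with any amount of memory, whose hypotheses are ranking vectors. Assume that it changes state only upon an error and makes finitely many errors on each phonotactic set. Call it *neutral* if permuting the faithfulness constraints in the training sequence permutes its hypotheses in the same way. All the EDRAs of Section 2 treat the faithfulness constraints in this way.

**CLAIM 3.** *Consider a neutral learner of this kind.*

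*(a) For each $w\le f$, there is a phonotactic set with a target satisfying $\rho=w$ and $\mu(\gg)=1$, on which the learner ends with $\mu(\boldsymbol\theta)\ge w$.*

*(b) Suppose that on each phonotactic set its final vector is independent of the training sequence. Then there is a phonotactic set with a target satisfying $\rho=\mu(\gg)=1$, on which it ends with $\mu(\boldsymbol\theta)\ge f$.* ■

For neutral learners, then, a factor of $\rho$ is necessary without any assumption from complexity theory. Moreover, such a learner can satisfy a bound like (13) for all $n$ only if its outcome sometimes depends on the order of the data.

**4.4. PT's case studies.** On four constraints, (13) itself is uninformative. But tapering does not lose the two exact guarantees of Magri (2014a) that hold for all training sequences.

**CLAIM 4.** *With parameters (12), the tapered EDRA satisfies the exact condition (1) in every run on (4a) and on (4b).* ■

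## 5. Conclusions

An error-driven learner cannot choose its data and does not remember them. Nevertheless, with tapered promotion it stays within a factor $O(\rho)$ of the target's R-measure, on every phonotactic set and every training sequence. As a function of $\rho$, no efficient learner does better by more than a constant factor, unless P = NP. The failures of the linear rules are therefore not inherent in error-driven learning. They come from the scale on which faithfulness is promoted.

The result has three limits. It bounds the R-measure, which is a proxy, and does not show that the learned language equals the target language. It assumes consistent data. And its constants are large: (13) says nothing once $125\rho\,\mu(\gg)\ge fm$, although Theorems 1 and 2 hold for all parameters and can be applied directly to small systems.

Finally, $\rho$ depends on which losers the learner compares with the observed forms. Losers close to the winner, as advocated by Magri and Kager (2015), should tend to yield ERCs with few winner-preferrers. Determining $\rho$ for realistic constraint sets under that choice is a natural next step.

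## Appendix A. Proof of Lemma 1

Fix a consistent ranking and supports. Faithfulness constraints never have negative values. I claim that the $i$th highest markedness constraint of the target never falls below $-i$. When it is demoted, its value is at least that of the support of the current ERC. That support is a faithfulness constraint or a higher markedness constraint, so by induction its value is at least $-(i-1)$. A demotion subtracts at most 1, which proves the claim. Hence $u_M\le\Theta+m$ for all $M$.

The quantity $\sum_Mu_M-\sum_F(v_F-1)$ starts at 0 and grows by exactly $1-wp=1-c$ with each update. It never exceeds $m(\Theta+m)$, and the lemma follows. □

## Appendix B. Proof of Theorem 1

**B.1. Weights.** Fix supports that attain $\rho$, and let $\eta=(c/n)^m$. Define positive weights by setting $\lambda_F=1$ for each faithfulness constraint and proceeding down the target ranking as in (14).

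(14) $\quad\lambda_M=\max\Big(\{\eta\}\cup\Big\{\dfrac{w(\mathbf a)}c\,\lambda_{s(\mathbf a)}:M\text{ is a loser-preferrer of }\mathbf a\in\mathbf A\Big\}\Big).$

Unwind this recursion along maximizing choices. It expresses $\lambda_M$ as a product of at most $m$ factors $w(\mathbf a_i)/c$ and a last factor. If the last factor is the weight 1 of a faithfulness constraint, the ERCs form a cascade and $\lambda_M\le c^{-m}\rho$. Otherwise the last factor is $\eta$, and $\lambda_M\le(n/c)^m\eta=1$. In both cases (15) holds.

(15) $\quad\lambda_M\le c^{-m}\rho.$

**B.2. A potential.** Fix $k$ and $U$, and put $V=\sqrt{\Theta/U}$. Let $\mathcal T=\{M_k,\dots,M_m\}$, and let $\mathcal X$ be the set of the $r_k$ faithfulness constraints above $M_k$ in the target. If an ERC has a loser-preferrer in $\mathcal T$, its support lies in $\mathcal T\cup\mathcal X$.

Let $\delta_{M_i}=2(m-i)+1$. Then $1\le\delta_M<2m$, and $M'\gg M$ implies $\delta_M\ge\delta_{M'}+2$. Define

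(16) $\quad\displaystyle\Phi=\sum_{M\in\mathcal T}\frac{(u_M-U-\delta_M)^+}{\lambda_M}-\sum_{F\in\mathcal X}\min\{v_F-1,\,V\}.$

Initially $\Phi=0$. I show that no update increases it.

Consider an update by $\mathbf a$, with support $S=s(\mathbf a)$, promotion amount $p=c/w(\mathbf a)<1$, and $\ell$ demoted constraints. The only contributions to $\Phi$ that can increase are those of demoted constraints $M\in\mathcal T$. Each increases by at most $1/(\ell\lambda_M)$, and $1/\lambda_M\le p/\lambda_S$ by (14). Their total increase is thus at most $p/\lambda_S$.

If none increases, there is nothing to prove. Otherwise some demoted $M\in\mathcal T$ satisfied $u_M>U+\delta_M-1$ before the update. Then $S\in\mathcal T\cup\mathcal X$, and $\theta_S\le\theta_M$ because $M$ was undominated. There are two cases.

- Suppose $S\in\mathcal T$. Then $u_S\ge u_M>U+\delta_S+1$. So $u_S$ remains above $U+\delta_S$ after losing $p$, and the contribution of $S$ falls by exactly $p/\lambda_S$.
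- Suppose $S\in\mathcal X$. Then $\Theta/v_S^2\ge u_M>U$, so $v_S<V$. So $v_S-1$ remains below $V$ after gaining $p$, and the contribution of $S$ falls by exactly $p=p/\lambda_S$.

Either way the increase is offset, and $\Phi\le0$ at all times. The second sum in (16) is at most $r_kV$. With (15) and $\delta_M<2m$, this gives (10). □

## Appendix C. Proof of Theorem 2

Fix $V$ and put $U=\Theta/V^2$. For real $x$, define

(17) $\quad\displaystyle g(x)=c^{\,(x-U-1)^+/2},\qquad h(x)=\int_0^xg(y)\,dy.$

The function $g$ is positive and non-increasing, equals 1 for $x\le U+1$, and satisfies $c\,g(x-1)\le g(x+1)$. Since $\ln(1/c)\ge1-c$,

(18) $\quad h(x)\le\min\Big\{x,\ U+1+\dfrac2{1-c}\Big\}.$

By (18), it suffices to show that the potential (19), which starts at 0, never increases.

(19) $\quad\displaystyle\Psi=\sum_F(v_F-V-1)^+-\sum_Mh(u_M).$

Consider an update with $w$ winner-preferrers and $\ell$ demoted constraints. Let $x$ be the largest debt of a demoted constraint just before the update. That constraint is undominated, so every winner-preferrer has ranking value at most $\Theta-x$. The update has three kinds of effects.

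- Each demoted constraint moves by $1/\ell$ and ends with debt at most $x+1$. Together, the demotions lower $\Psi$ by at least $g(x+1)$.
- A winner-preferring markedness constraint has debt at least $x$ and loses $p<1$ of it. This raises $\Psi$ by at most $p\,g(x-1)$.
- A winner-preferring faithfulness constraint $F$ raises $\Psi$ by at most $p$, and can do so only if $v_F>V$. In that case $x\le\Theta/v_F^2<U$, so $g(x-1)=1$. The rise is again at most $p\,g(x-1)$.

The total change is at most $wp\,g(x-1)-g(x+1)=c\,g(x-1)-g(x+1)\le0$. □

## Appendix D. Proof of Theorem 3

**D.1. A summation lemma.**

**LEMMA 2.** *Any positive numbers $x_1,\dots,x_m$ satisfy (20).* ■

(20) $\quad\displaystyle\sum_{j=1}^m\sum_{l=1}^mx_j^{1/2}\min\{x_l,16x_j\}\le8\sum_{j=1}^mj\,x_j^{3/2}.$

*Proof.* For $s\in(0,m]$, put $X(s)=x_{\lceil s\rceil}^{3/2}$. The left side of (20) is the integral over $(0,m]^2$ of
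$$\min\{X(s)^{1/3}X(t)^{2/3},\ 16X(s)\}.$$
Where $t\le s/8$, use the second argument of the minimum. This region contributes at most $2\int sX(s)\,ds$.

Where $t>s/8$, use the first argument and the weighted inequality of arithmetic and geometric means:
$$X(s)^{1/3}X(t)^{2/3}\le\tfrac13(s/t)^{4/3}X(s)+\tfrac23(t/s)^{2/3}X(t).$$
We have $\int_{s/8}^\infty(s/t)^{4/3}dt=6s$ and $\int_0^{8t}(t/s)^{2/3}ds=6t$. So this region contributes at most $(2+4)\int sX(s)\,ds$.

Finally, $\int sX(s)\,ds\le\sum_jj\,x_j^{3/2}$. □

**D.2. Bounding the debts.** The error bound follows from Lemma 1. For (13), fix a time and a consistent ranking $\gg$, and write $\mu^*=\mu(\gg)$. Since $\mu(\boldsymbol\theta)\le n^2$ always, I may assume that $\rho\mu^*\le n^2$. Put $\rho'=c^{-m}\rho$. By (12), $c^m\ge1-m/(20n)\ge19/20$, so $\rho'\le\frac{20}{19}\rho$.

List the current debts in decreasing order, $u_{(1)}\ge\dots\ge u_{(m)}$, and define

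(21) $\quad y_j=\Big(\dfrac{\rho'\,r_{\lceil j/2\rceil}\sqrt\Theta}{j}\Big)^{2/3},\qquad x_j=41n+3y_j.$

Let $k=\lceil j/2\rceil$. Of the $j$ constraints with the largest debts, at least $j-k+1\ge j/2$ belong to $\{M_k,\dots,M_m\}$. Theorem 1 therefore gives, for every $U>0$,
$$u_{(j)}\le2m+U+\frac{2y_j^{3/2}}{\sqrt U}.$$
Take $U=y_j$, or let $U\to0$ if $y_j=0$. This yields

(22) $\quad u_{(j)}\le x_j.$

Next, $\rho'r_k\le\rho'\mu^*\le2n^2$ and $n\le\Theta^{1/7}/20$. Hence $3y_j\le3(\Theta^{11/14}/200)^{2/3}\le0.1\,\Theta^{11/21}$, and $41n\le3\Theta^{1/7}\le0.9\,\Theta^{11/21}$. Thus $x_j\le\Theta^{11/21}$. As $\Theta\ge40^7$,

(23) $\quad V_j:=\sqrt{\Theta/x_j}\ge\Theta^{5/21}\ge100.$

**D.3. Counting the faithfulness constraints.** Let $N_j$ be the number of faithfulness constraints whose value is at least that of the markedness constraint with debt $u_{(j)}$. Then $\mu(\boldsymbol\theta)=\sum_jN_j$. By (8) and (22), each of these $N_j$ constraints has credit at least $V_j$.

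Apply Theorem 2 with $V=0.26\,V_j$. By (23), each of the $N_j$ constraints contributes at least $0.74V_j-1\ge0.73V_j$ to the left side of (11). On the right side, $\Theta/V^2\le15x_j$ and $1+2/(1-c)=40n+1\le x_j$. Using (22) again,

(24) $\quad\displaystyle N_j\le\frac{1}{0.73\sqrt\Theta}\;x_j^{1/2}\sum_{l=1}^m\min\{x_l,16x_j\}.$

Summing over $j$ and applying Lemma 2 gives

(25) $\quad\displaystyle\mu(\boldsymbol\theta)\le\frac{11}{\sqrt\Theta}\sum_{j=1}^mj\,x_j^{3/2}.$

**D.4. Putting the bounds together.** By convexity of $z\mapsto z^{3/2}$,
$$x_j^{3/2}\le0.99^{-1/2}(3y_j)^{3/2}+0.01^{-1/2}(41n)^{3/2}\le5.23\,y_j^{3/2}+10\,(41n)^{3/2}.$$
Each $r_k$ occurs at most twice among the numbers $r_{\lceil j/2\rceil}$, so (21) gives $\sum_jj\,y_j^{3/2}\le2\rho'\mu^*\sqrt\Theta$. Also $\sum_{j\le m}j\le n^2/2$. Substituting into (25),

(26) $\quad\displaystyle\mu(\boldsymbol\theta)\le11\cdot5.23\cdot2\cdot\frac{20}{19}\,\rho\mu^*+\frac{55\cdot41^{3/2}\,n^{7/2}}{(20n)^{7/2}}\le122\,\rho\mu^*+0.41.$

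Both $\mu(\boldsymbol\theta)$ and $\rho\mu^*$ are integers, so (13) follows. This includes the case $\mu^*=0$. □

## Appendix E. Proof of Theorem 4

I use the following theorem of Dinur, Guruswami, Khot and Regev (2005). For every integer $k\ge3$ and every $\varepsilon>0$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $k-1-\varepsilon$.

Take a $k$-uniform hypergraph with $f$ vertices and at least one edge, and let $\tau\ge1$ be the size of a minimum cover. Make each vertex a faithfulness constraint. For each edge, build a complete $w$-ary tree of depth $d$ whose leaves are the $k$ vertices of that edge. Each inner node other than the root is a new *auxiliary* markedness constraint. Let $B$ be the total number of auxiliary constraints. Add $Q=\lceil2kBf/\varepsilon\rceil+1$ *main* markedness constraints, shared by all the trees.

For each auxiliary node $M$ with set of children $S$, include the ERC $S\succ M$. For each root with set of children $S$, and each main constraint $M$, include $S\succ M$. Each step of a cascade moves one level towards the leaves, so cascades have length at most $d$. The construction takes polynomial time.

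Given a minimum cover $X$, rank the constraints in the following blocks, from the top down:

1. the members of $X$;
2. the auxiliary nodes with a leaf in $X$ among their descendants, deeper nodes first;
3. the main constraints;
4. the remaining faithfulness constraints;
5. the remaining auxiliary nodes, deeper nodes first.

This ranking is consistent, and its R-measure is at most $Q\tau+Bf$.

Conversely, take any consistent ranking $\gg$, and let $M$ be its highest main constraint. In each tree, some child of the root outranks $M$, some child of that child outranks it in turn, and so on to a leaf. The faithfulness constraints above $M$ thus form a cover, of size at most $\mu(\gg)/Q$.

An algorithm with factor $k-1-\varepsilon$ would therefore yield a cover of size at most
$$(k-1-\varepsilon)(\tau+Bf/Q)\le(k-1-\varepsilon/2)\,\tau.$$
By the cited theorem, this implies P = NP. □

## Appendix F. Proofs of Claims 1–4

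**F.1. Claim 1.** Use one markedness constraint $M$, and faithfulness constraints $F_0$, $J_1,\dots,J_k$ and $G_1,\dots,G_s$, with $s$ chosen below. The ERCs are $\mathbf a_i=(\{F_0,J_i\}\succ M)$ for $i\le k$ and $\mathbf b_j=(\{G_j\}\succ M)$ for $j\le s$. The target puts $F_0$ and the $G_j$ above $M$, and the $J_i$ below it. Thus $\rho=2$ and $\mu(\gg)=s+1$.

If $p_2=0$, take $s=0$ and feed $\mathbf a_1$ until it causes no error. Then $\theta_M<0$, so the vector is final and all $k+1$ faithfulness constraints are above $M$.

If $p_2>0$, put $q=p_1/(1+p_1)<1$. Let $s$ be the least positive integer with $q^s\le p_2/(2k(1+p_2))$, so that $s=O(\log k)$. Let
$$t=\Big\lfloor\frac{\Theta}{k(1+p_2)}\Big\rfloor\ge\frac{\Theta}{2k(1+p_2)}.$$

First feed each $\mathbf a_i$ exactly $t$ times. Throughout this phase $\theta_M\ge\Theta-kt\ge p_2kt$, and no faithfulness constraint exceeds $p_2kt$. So every presentation causes an error, and each $J_i$ ends at $p_2t$.

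Now feed $\mathbf b_1,\dots,\mathbf b_s$ in turn, each until it causes no error. Suppose $\theta_M=x$ when $\mathbf b_j$ is first presented. If $x<0$, nothing changes. If $x\ge0$, then $\mathbf b_j$ causes more than $x/(1+p_1)$ errors and leaves $\theta_M<qx$. At the end, $\theta_M<p_2t$, because either $\theta_M<0$ or $\theta_M<q^s\Theta\le p_2t$. The vector is final, and all the $J_i$ are above $M$. □

**F.2. Claim 2.** The faithfulness constraints are $F$, $F'$ and $G_1,\dots,G_k$. The markedness constraints are $M_1,\dots,M_{k^2}$ and $M'_1,\dots,M'_k$. The ERCs are $\{F\}\succ M_j$ and $\{F'\}\succ M_j$ for all $j$, and $\{G_i\}\succ M'_i$ for all $i$.

The target ranks $F$ and $F'$ first, then the $M_j$, then the $G_i$, and then the $M'_i$. It has $\rho=1$ and R-measure $2k^2+k(k+2)\le5k^2$.

As long as some $G_i$ is unranked, the singleton $\{G_i\}$ frees up a markedness constraint, while $\{F\}$ and $\{F'\}$ do not. Biased Constraint Demotion therefore ranks all $k$ constraints $G_i$ above all $k^2$ constraints $M_j$. □

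**F.3. Claim 3.** For (a), feed $\{F_1,\dots,F_w\}\succ M$ until it causes no error. By neutrality $F_1,\dots,F_w$ have equal values, so all of them are above $M$. A target with the other markedness constraints on top, then $F_1$, then $M$, and then the other faithfulness constraints, has $\rho=w$ and R-measure 1.

For (b), let $\mathbf a=(\{F_1,\dots,F_f\}\succ M)$ and $\mathbf a'=(\{F_1\}\succ M)$. Feeding $\mathbf a$ until it causes no error puts every faithfulness constraint above $M$, by the argument for (a). The resulting vector is final for $\{\mathbf a,\mathbf a'\}$.

Feeding only $\mathbf a'$ from the initial state leads to a vector that is final both for $\{\mathbf a'\}$ and for $\{\mathbf a,\mathbf a'\}$. By hypothesis the two vectors coincide. The learner thus ends with R-measure at least $f$ on $\{\mathbf a'\}$, for which the target just described has $\rho=\mu(\gg)=1$. □

**F.4. Claim 4.** Here $n=4$ and $c=79/80$, and the constraints are named as in (4). Both targets have R-measure 2, so it suffices to show that $F_2$ always stays strictly below $M_1$ and $M_2$.

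In (4a), $F_2$ is never promoted, so its credit is 1. Since $\rho\mu(\gg)=4\le n^2$, the bounds (22) and (23) apply and keep both debts below $\Theta$. The conclusion follows from (8).

In (4b), let $\alpha_1$ and $\alpha_2$ be the numbers of updates triggered by the two ERCs. Then
$$u_{M_1}=\alpha_1-\tfrac c2\alpha_2,\qquad u_{M_2}=\alpha_2,\qquad v_{F_1}=1+c\alpha_1,\qquad v_{F_2}=1+\tfrac c2\alpha_2.$$
Let $z\ge0$ be the largest value that $u_{M_1}$ has taken so far. As $M_2$ is demoted only when $u_{M_2}\le u_{M_1}$, we have $\alpha_2\le z+1$. Hence
$$\max\{u_{M_1},u_{M_2}\}\,v_{F_2}^2\le(z+1)\big(1+\tfrac c2(z+1)\big)^2.$$
By (8), it is enough to show that the right side is less than $\Theta$. This is clear if $z<10$.

If $z\ge10$, consider the update that first brought $u_{M_1}$ to $z$. Just before it, $\alpha_1\ge u_{M_1}=z-1$ and $M_1$ was undominated. So $(z-1)\big(1+c(z-1)\big)^2\le\Theta$. For $z\ge10$ we have $z+1\le\frac{11}9(z-1)$ and $1+\frac c2(z+1)\le\frac23\big(1+c(z-1)\big)$. The right side above is therefore at most $\frac{44}{81}\Theta$. □
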